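# On the size of unnormalized Lanczos triples for symmetric systems with integer data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unnormalized Krylov subspace framework for a symmetric system $Hx+c=0$, step $k$ produces a triple $(q_k,y_k,\delta_k)$ whose scaling is free, and conclusions depend on whether $\delta_k$ is zero. We give limits to this framework, in exact arithmetic, when $H$ and $c$ are integral and $\|H\|\le h$.

For odd $k\ge3$, and $h$ at least a fixed power of $k$, we construct two systems of order $400k$, with condition number at most two and $\|c\|$ polynomial in $k$. In the first, the scaling $\|y_k\|=\|c\|$ gives $0<|\delta_k|\le(h/C')^{-k^2/4}$ for an absolute constant $C'$. This exponent is optimal within a factor of four. In the second, every scaling that makes the $k$th triple integral produces a number with at least $k^2\log_2h-O(k^2)$ bits. This leading term is optimal.

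In contrast, the tolerance $h^{1-n}/3$ gives the correct verdict on compatibility for every such integer system of order $n$, and the exponent $1-n$ is sharp.

## 1. Introduction

Consider a system of linear equations
$$Hx+c=0,\tag{1.1}$$
where $H=H^T$ has order $n$ and $c\ne0$. Forsgren and Odland [9], building on work of Gutknecht [10], study (1.1) through triples $(q_k,y_k,\delta_k)$, $k=0,\dots,r$. Here $q_k=Hy_k+\delta_kc$ is a Lanczos vector of arbitrary scaling, and $q_r=0$. They show that (1.1) is compatible if and only if $\delta_r\ne0$. For $k<r$, the equation $\delta_k=0$ characterizes both pivot breakdown in the method of conjugate gradients and stagnation in the minimum-residual method.

This theory rests on exact tests for zero, and [9] leaves open how such tests should be replaced by tolerances. For real data there is no universal answer. For integer data of bounded size, a nonzero $\delta_k$ is bounded away from zero once the scaling is fixed. Alternatively, the free scaling can be used to keep the triples integral, so that the tests are exact. We ask how small the tolerances must be in the first approach, and how long the integers must be in the second. Throughout, the arithmetic is exact.

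A determinant estimate, of the kind known for subresultants [6], shows that $O(k^2\log h)$ bits suffice at step $k$ when $\|H\|,\|c\|\le h$ and $h\ge2$. The final triple needs only $O(n\log h)$ bits. One might therefore hope that the estimate is pessimistic, at least for well-conditioned $H$. We show that it is not, provided that $h$ exceeds a fixed power of $k$ and $n\ge400k$.

General bounds on condition numbers for integer data are given by Malajovich [13]. Quadratic exponents are known for heights of Padé approximants to algebraic functions, see Bombieri and Cohen [5], and for eigenvalue gaps of nonsymmetric integer matrices, see Abrams et al. [1]. From [1] and Mignotte [14] we borrow the use of digit expansions and of polynomial zeros near the reciprocal of an integer. We know of no earlier examples with a quadratic exponent for the Lanczos pivots of a well-conditioned integer system.

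Our examples are first built as moment sequences and then realized by matrices. Estes [8] and Bass, Estes and Guralnick [3] realize totally real algebraic integers as eigenvalues of symmetric integer matrices, and Kummer [12] does so with order linear in the degree. We use the trace forms and sums of squares of that literature. The additional requirement here is to prescribe the whole Lanczos process while controlling $\|c\|$ and all the other eigenvalues.

Section 2 reviews the triples and the determinant estimate. Section 3 contains the realization theorem, the main result on small pivots, and a sharp tolerance for deciding compatibility. Section 4 gives the sharp length of integer triples and of exact conjugate gradient iterates. The results needed on lattices are proved in the appendix.

### 1.1 Notation

Norms are Euclidean or spectral, and $e_i$ is the $i$th unit vector. An *integer system* is a system (1.1) in which $H$ and $c$ have integer entries. Polynomials are in the variable $z$. All constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, are absolute. A lattice $\Lambda\subset\mathbb R^d$ is *self-dual* if $\Lambda=\{v:u^Tv\in\mathbb Z\text{ for all }u\in\Lambda\}$.

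## 2. Background

Let $\mathcal K_k=\operatorname{span}\{c,Hc,\dots,H^{k-1}c\}$, and let $r$ be the first index with $\mathcal K_{r+1}=\mathcal K_r$. For a linear functional $L$ on polynomials, with moments $m_j=L(z^j)$, put
$$\Delta_k=\det(m_{i+j})_{i,j=0}^{k-1},\qquad \Gamma_k=\det(m_{i+j+1})_{i,j=0}^{k-1},\qquad\Delta_0=\Gamma_0=1.$$
The functional of (1.1) is $L(p)=c^Tp(H)c$. Its monic orthogonal polynomials $\pi_0,\dots,\pi_r$ do not change if $L$ is multiplied by a positive constant. The triples of [9] are
$$q_k=t\,\pi_k(H)c,\qquad y_k=t\,\hat\pi_k(H)c,\qquad\delta_k=t\,\pi_k(0),\tag{2.1}$$
where $\hat\pi_k(z)=(\pi_k(z)-\pi_k(0))/z$ and $t\neq0$ may depend on $k$. In particular, $y_k\in\mathcal K_k$ and $q_k\perp\mathcal K_k$.

For $k\ge1$, the algorithm of [9] takes $\|y_k\|=\|c\|$, which we call the *standard scaling*. If $\delta_k\ne0$, then $x_k=y_k/\delta_k$ is the conjugate gradient iterate, and the standard scaling gives $|\delta_k|=\|c\|/\|x_k\|$.

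We use the classical formulas, see, e.g., [15],
$$\Delta_k\pi_k(z)=\det(zm_{i+j}-m_{i+j+1})_{i,j=0}^{k-1},\qquad \pi_k(0)=(-1)^k\frac{\Gamma_k}{\Delta_k},\qquad \Delta_k=\prod_{j<k}L(\pi_j^2).\tag{2.2}$$
The zeros of $\pi_r$ are simple and are the eigenvalues of $H$ on $\mathcal K_r$. Their convex hull contains the zeros of each $\pi_k$. For an integer system, $\pi_r$ is a monic rational divisor of $\det(zI-H)$, so $\pi_r\in\mathbb Z[z]$.

The following estimate is standard. It is the bound against which our examples are measured.

**Proposition 2.1.** *Consider an integer system with $\|H\|\le h$, $h\geq1$, and let $1\le k\le r$.*

*a) Some scaling makes the $k$th triple integral, with all entries of modulus at most $2^k\|c\|^{2k+1}h^{k^2}$.*

*b) In the standard scaling, either $\delta_k=0$ or $|\delta_k|\ge(2\|c\|^2)^{-k}h^{-k^2}$.*

*Proof.* By (2.2), the choice $t=\Delta_k$ makes (2.1) integral. Hadamard's inequality gives $\Delta_k\le\prod_{j<k}m_{2j}\le\|c\|^{2k}h^{k(k-1)}$. The coefficients of $\pi_k$ are dominated by those of $(z+h)^k$, so $|\pi_k|$ and $|\hat\pi_k|$ are at most $(2h)^k$ on $[-h,h]$. Hence $\|q_k\|$, $\|y_k\|$ and $|\delta_k|$ satisfy the bound in (a). A nonzero $\delta_k$ now has modulus at least one, and rescaling by $\|c\|/\|y_k\|$ gives (b). ∎

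### 2.1 Functionals with integer moments

For monic $f\in\mathbb Z[z]$ of degree $r$, let $\tau_f(p)$ be the coefficient of $z^{-1}$ in the expansion of $p/f$ at infinity. It depends only on $p$ modulo $f$. The integer matrix $(\tau_f(z^{i+j}))_{i,j=0}^{r-1}$ has ones on its antidiagonal and zeros above it, so
$$\det(\tau_f(z^{i+j}))_{i,j=0}^{r-1}=\pm1.\tag{2.3}$$
If $f$ has simple zeros $\lambda_i$, then $\tau_f(p)=\sum_ip(\lambda_i)/f'(\lambda_i)$.

Both of our examples keep the eigenvalues of a simple tridiagonal matrix and change only the weights.

**Lemma 2.2.** *Let $J$ be a symmetric tridiagonal integer matrix of order $r$ with all subdiagonal entries at least $M\ge1$. Let $\lambda_1,\dots,\lambda_r$ be its eigenvalues, and define $p_j$, of degree $j<r$, by $p_j(J)e_1=e_{j+1}$. Given integers $m_0=1,m_1,\dots,m_{r-1}$, let $L(p)=\sum_i\omega_ip(\lambda_i)$ be the unique functional of this form with these moments. Then $L$ is integer valued on $\mathbb Z[z]$. If*
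$$\sum_{j=1}^{r-1}|p_j(\lambda_i)L(p_j)|\le\tfrac12,\qquad i=1,\dots,r,\tag{2.4}$$
*then all $\omega_i$ are positive, and*
$$L(\pi_k^2)\ge\tfrac12M^{2k},\qquad\Delta_k\ge2^{-k}M^{k(k-1)},\qquad k<r.\tag{2.5}$$

*Proof.* Integrality follows on division by $\det(zI-J)$. The $p_j$ are orthonormal for $L_0(p)=e_1^Tp(J)e_1=\sum_i\omega_i^0p(\lambda_i)$, where $\omega_i^0>0$. The Lagrange polynomial of $\lambda_i$ is therefore $\omega_i^0\sum_{j<r}p_j(\lambda_i)p_j$. Applying $L$ and using (2.4) gives $|\omega_i/\omega_i^0-1|\le1/2$.

For monic $p$ of degree $k<r$, entry $k+1$ of $p(J)e_1$ is at least $M^k$. Hence $L(p^2)\ge L_0(p^2)/2\ge M^{2k}/2$, and (2.2) gives (2.5). ∎

## 3. Properties of the triples for integer data

### 3.1 Integer systems with prescribed moments

The tridiagonal Lanczos matrix of a functional with integer moments is in general far from integral. The next theorem shows that it nevertheless arises from an integer system of proportional order and controlled spectrum.

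**Theorem 3.1.** *There is a constant $C_0$ with the following property. Let $f\in\mathbb Z[z]$ be monic of degree $r\ge2$, with distinct real zeros $\lambda_i$. Let $L(p)=\sum_i\omega_ip(\lambda_i)$ be integer valued on $\mathbb Z[z]$, with all $\omega_i>0$ and $L(1)=1$. For every integer $\mu$ and every $n\ge200r$, there is an integer system of order $n$, with $\|c\|\le r^{C_0}$, such that:*

*a) $c^Tp(H)c=\|c\|^2L(p)$ for all polynomials $p$;*

*b) every eigenvalue of $H$ is a zero of $f$ or lies within $r^{C_0}$ of $\mu$;*

*c) if $p\in\mathbb R[z]$ has degree less than $r$ and $p(H)c\in\mathbb Z^n$, then $p\in\mathbb Z[z]$.*

*Proof.* We first realize $L$ on a self-dual lattice. Let $R=\mathbb Z[z]/(f)$. By (2.3), there is a $g\in R$ with $L(p)=\tau_f(gp)$, so that $g(\lambda_i)/f'(\lambda_i)=\omega_i$. The number $\nu=|\prod_ig(\lambda_i)|$ is a positive integer. The Cayley–Hamilton theorem for multiplication by $g$ gives $\tilde g\in R$ with $g\tilde g=\nu$.

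Write $\nu-1$ as a sum of four squares. The corresponding quaternion matrix $Q\in\mathbb Z^{4\times4}$ satisfies $QQ^T=Q^TQ=(\nu-1)I$. Over $R$ we then have the inverse pair
$$B=\begin{pmatrix}gI&Q\\Q^T&\tilde gI\end{pmatrix},\qquad B^{-1}=\begin{pmatrix}\tilde gI&-Q\\-Q^T&gI\end{pmatrix}.$$
Together with (2.3), this shows that the symmetric integer form
$$\langle u,v\rangle=\tau_f(u^TBv)=\sum_iu(\lambda_i)^T\frac{B(\lambda_i)}{f'(\lambda_i)}v(\lambda_i)$$
on $R^8$ has determinant $\pm1$. It is positive definite, since $B(\lambda_i)/f'(\lambda_i)$ has leading block $\omega_iI$ and Schur complement $(\omega_if'(\lambda_i)^2)^{-1}I$.

We may thus identify $R^8$ with a self-dual lattice $\Lambda\subset\mathbb R^d$, $d=8r$. Multiplication by $z$ becomes a symmetric matrix $A$ with $A\Lambda\subset\Lambda$ and $f(A)=0$. The element $(1,0,\dots,0)$ of $R^8$ becomes a vector $u\in\Lambda$ with $u^Tp(A)u=L(p)$.

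Next we pass to $\mathbb Z^n$. It suffices to treat $n=25d=200r$, since $H$ may be extended by a block $\mu I$ and $c$ by zeros. Lemma A.3 gives $d\times n$ matrices $W$ and $V$, with columns in $\Lambda$, and a positive integer $s$, such that
$$WW^T=sI,\qquad WV^T=I,\qquad s,\ \|V\|\le d^{O(1)}.$$
Define
$$H_1=W^TAV+V^TAW-sV^TAV,\qquad H_*=\tfrac1sW^TAW+\mu\left(I-\tfrac1sW^TW\right).$$
Both are symmetric, $H_1$ is integral, and $H_1W^T=H_*W^T=W^TA$.

Put $Z=H_*-H_1$ and $\Pi=I-V^TW$. The matrix $\Pi$ is integral and $W\Pi=0$. Since $WZ=0$, we also have $Z=\Pi Z\Pi^T$. Round the entries of $Z$ to obtain a symmetric integer matrix $Z'$, and set
$$H=H_1+\Pi Z'\Pi^T,\qquad c=W^Tu.$$
This is an integer system with $\|c\|^2=s$ and $HW^T=W^TA$. Hence $p(H)c=W^Tp(A)u$, which gives (a).

On the range of $W^T$, the matrix $H$ is similar to $A$. On the orthogonal complement, $H_*$ acts as $\mu I$. Since
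$$\|H-H_*\|=\|\Pi(Z'-Z)\Pi^T\|\le\tfrac n2\|\Pi\|^2\le r^{O(1)},$$
we obtain (b).

Finally, if $p(H)c$ is integral, then $p(A)u=Vp(H)c\in\Lambda$. This says that $(p,0,\dots,0)\in R^8$, which gives (c). ∎

### 3.2 Nearness to pivot breakdown

We can now show that the quadratic exponent in Proposition 2.1(b) is necessary, even for condition number at most two.

**Theorem 3.2.** *There are constants $C$ and $C'$ with the following property. For every odd $k\ge3$, $n\ge400k$ and $h\ge k^C$, there is an integer system of order $n$ with*
$$\|H\|\le h,\qquad\|H\|\,\|H^{-1}\|\le2,\qquad\|c\|\le k^C,\qquad r=2k,$$
*for which, in the standard scaling,*
$$0<|\delta_k|\le(h/C')^{-k^2/4}\qquad\text{and}\qquad\|Hx_k+c\|\ge(h/C')^{k^2/4}\|c\|.$$

*Proof.* We start from an exact breakdown, expressed by two polynomials with a common zero. They are perturbed so that their resultant becomes odd, while two of their zeros remain very close.

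Write $k=2l+1$, so that $k\le3l$, and put
$$a=10^{12},\qquad N=\lfloor h/(4a)\rfloor,\qquad M=aN,\qquad b=N^l,\qquad\xi=1/b.$$
For $C$ large enough, $N\ge a$, and both $M$ and $k^C$ are at least $(2k)^{C_0}$.

Let $J$ be the symmetric tridiagonal matrix of order $r=2k$ with zero diagonal and subdiagonal $3M,M,3M,\dots,M,3M$. It differs by a matrix of norm $M$ from a matrix with eigenvalues $\pm3M$. Thus $2M\le|\lambda_i|\le4M$ for all its eigenvalues.

Let $J_k$ be the leading block of $J$ of order $k$, and let $J_k'$ be $J_k$ without its first row and column. Define
$$F_0=\det(zI-J_k),\qquad P_0=z\det(zI-J_k').$$
Both are monic of degree $k$ and congruent to $z^k$ modulo $2$. Both vanish at zero, since $k$ is odd. Moreover,
$$P_0/F_0=z\,e_1^T(zI-J_k)^{-1}e_1=\sum_{j\ge0}(e_1^TJ_k^je_1)z^{-j},\tag{3.1}$$
and $e_1^TJ_k^je_1=e_1^TJ^je_1$ for $j<2k$. On the circle $|z|=5M$,
$$M^k\le|F_0|\le(9M)^k,\qquad|P_0|\le(9M)^k,\qquad|P_0/F_0|\le5.\tag{3.2}$$

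*The perturbation.* For $p=F_0$ and for $p=P_0+1$, write
$$\lfloor b^lp(\xi)/2\rfloor=\sum_{j=0}^ld_jb^{l-j},\qquad d_0\in\mathbb Z,\quad d_1,\dots,d_l\in\{0,\dots,b-1\},$$
and replace $p$ by $p-2\sum_jd_jz^j$. Call the results $F$ and $P$, respectively. They are monic integer polynomials of degree $k$, and
$$P\equiv F+1\pmod2,\qquad|F(\xi)|,\ |P(\xi)|\le2b^{-l}.\tag{3.3}$$
We have $2|d_0|\le|p(\xi)|+2\le3+(5M)^k/b$. Hence, for $|z|\le5M$, both $|F-F_0|$ and $|P-P_0|$ are at most
$$4+\frac{(5M)^k}{b}+4b(5M)^l\le\frac{4+125^l+5^l}{a^l}M^k\le\eta M^k,\qquad\eta=6^{-4k}.\tag{3.4}$$
The last step uses $134/a<6^{-12}$. By Rouché's theorem, all zeros of $F$ lie in $|z|<5M$. By (3.2) and (3.4), $|P/F-P_0/F_0|\le12\eta$ on the circle.

*The integer system.* Expand $P/F=\sum_{j\ge0}m_jz^{-j}$. The coefficients are integers and $m_0=1$. Let $L$ be the functional of Lemma 2.2 for $J$ and $m_0,\dots,m_{r-1}$.

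For $|z|\le5M$, the three-term recurrence gives $|p_{j+1}|\le5|p_j|+3|p_{j-1}|$, and hence $|p_j|\le6^j$. For $1\le j<r$ we have $e_1^Tp_j(J)e_1=0$, so (3.1) yields
$$|L(p_j)|=\left|\frac1{2\pi\mathrm i}\oint_{|z|=5M}p_j\left(\frac PF-\frac{P_0}{F_0}\right)\frac{dz}z\right|\le12\eta\,6^j.$$
The sum in (2.4) is therefore at most $12\eta\,36^r/35<1/2$. Apply Theorem 3.1 with $f=\det(zI-J)$ and $\mu=3M$. All eigenvalues of the resulting $H$ have modulus in $[2M,4M]$, and $\|c\|\le k^C$.

*The determinant $\Gamma_k$.* In the rest of the proof, determinants refer to $L$. The entries of the matrix defining $\Gamma_k$ are $m_{i+j+1}=\tau_F(z^{i+j}P)$. By (2.3), $\pm\Gamma_k$ is the determinant of multiplication by $P$ on $\mathbb Z[z]/(F)$. By (3.3), this map is the identity modulo $2$. Hence $\Gamma_k$ is odd, and
$$0<|\Gamma_k|=\prod_{F(\alpha)=0}|P(\alpha)|,\tag{3.5}$$
with zeros counted by multiplicity. Every factor is at most $(10M)^k$. We show that one of them is very small.

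The zeros of $F_0$ are simple, so $F_0'(0)$ is a nonzero integer multiple of $M^{k-1}$. Cauchy's estimates on discs of radius $4M$, together with $b\ge9^k$, give
$$|F'(\xi)-F_0'(\xi)|\le\frac{M^{k-1}}4,\qquad|F_0'(\xi)-F_0'(0)|\le\frac{9^kM^{k-2}}{8b}\le\frac{M^{k-1}}4.$$
Thus $|F'(\xi)|\ge M^{k-1}/2$. Since $F'/F=\sum_\alpha(z-\alpha)^{-1}$, some zero $\alpha$ of $F$ satisfies
$$|\alpha-\xi|\le k|F(\xi)|/|F'(\xi)|\le4kb^{-l}M^{1-k}.$$
Both $\alpha$ and $\xi$ lie in $|z|\le M$, where $|P'|\le(10M)^k/(4M)$. Consequently $|P(\alpha)|\le(2+k10^k)b^{-l}\le20^kN^{-l^2}$. Combining this with (2.2), (2.5) and (3.5) gives
$$0<|\pi_k(0)|\le\frac{(10M)^{k(k-1)}\,20^kN^{-l^2}}{2^{-k}M^{k(k-1)}}\le40^{k^2}N^{-l^2}.$$

*The scaling.* Take $t=1$ in (2.1). By (2.5), $\|q_k\|\ge\|c\|M^k/\sqrt2$. Since $q_k\perp c$, we have $\|q_k\|^2=q_k^THy_k$, so $\|y_k\|\ge\|q_k\|/(4M)$. Both $\|q_k\|$ and $\|y_k\|$ are thus at least $\|c\|N^{2l}$. Since $l^2+2l\ge k^2/4$, the scale-invariant ratios satisfy
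$$0<\frac{|\delta_k|\,\|c\|}{\|y_k\|},\ \frac{|\delta_k|\,\|c\|}{\|q_k\|}\le40^{k^2}N^{-k^2/4}.$$
As $N\ge h/(8a)$, the theorem follows with $C'=8a\cdot40^4$. ∎

In this example, the eigenvalues of $H$ on $\mathcal K_r$ are $M$ times numbers that depend only on $k$. Their weights are within a factor of two of numbers that depend only on $k$. Hence, as $h$ grows, the pivot shrinks although these eigenvalues do not cluster and none of their weights tends to zero.

**Corollary 3.3.** *Let $C$ be a sufficiently large constant, $n\ge1200$ and $h\ge n^C$. Over all steps $k\geq1$ and all integer systems of order $n$ with $\|H\|,\|c\|\le h$, the least nonzero value of $|\delta_k|$ in the standard scaling is $h^{-\Theta(n^2)}$. The same holds if the condition number is required to be at most two.*

*Proof.* Use Proposition 2.1(b), and Theorem 3.2 with the largest odd $k\le n/400$. Here $k\ge n/1200$, and $h/C'\ge h^{1/2}$ for large $C$. ∎

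### 3.3 On the tolerance for deciding compatibility

The unnormalized Krylov algorithm of [9, Section 3.2] does not test the pivots while it iterates. With both of its tolerances equal to $\varepsilon$, it stops at the first $k\ge1$ for which $\|q_k\|\le\varepsilon$ in the standard scaling. It then declares (1.1) compatible if and only if $|\delta_k|>\varepsilon$. For this verdict, a linear exponent suffices.

**Theorem 3.4.** *Consider an integer system with $\|H\|\le h$, $h\ge1$. If $0<\varepsilon\le h^{1-r}/3$, and in particular if $0<\varepsilon\le h^{1-n}/3$, then the verdict of the algorithm in exact arithmetic is correct.*

*Proof.* If $Hc=0$, then $q_1=0$ and $\delta_1=0$, and the verdict is correct. Otherwise, let $\sigma$ be the least modulus of a nonzero zero of $\pi_r$. Let $k$ be the stopping index, and put $\gamma=\|c\|=\|y_k\|\ge1$.

Suppose first that (1.1) is compatible. Then $\pi_r(0)$ is a nonzero integer, so $\sigma\ge h^{1-r}\ge3\varepsilon$. Hence $\gamma|\delta_k|\ge\|Hy_k\|-\|q_k\|\ge\sigma\gamma-\varepsilon$, which gives $|\delta_k|\ge2\varepsilon$.

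Suppose next that (1.1) is incompatible. Then $\pi_r=z\varphi$, where $\varphi\in\mathbb Z[z]$ and $\varphi(0)\ne0$. Let $u$ be the unit null vector of $H$ in $\mathcal K_r$ with $\zeta=u^Tc>0$. The number $c^T\varphi(H)c=\varphi(0)\zeta^2$ is a nonzero integer, and $1\le|\varphi(0)|\le\sigma h^{r-2}$. Therefore
$$\zeta\sigma\ge|\varphi(0)|^{1/2}h^{2-r}\ge3\varepsilon.$$

Assume that $|\delta_k|>\varepsilon$, and write $y_k=\beta u+w$ with $w\perp u$. Then
$$\sigma\|w\|\le\|q_k-\delta_kc\|\le2\gamma|\delta_k|.$$
Since $u^Tq_k=\delta_k\zeta$, we have $|\delta_k|\le\varepsilon/\zeta$, and so $\|w\|\le2\gamma/3$. The relation $y_k^Tq_k=0$ gives
$$|\beta\delta_k|\zeta=|w^Tq_k|\le2\gamma|\delta_k|\varepsilon/\sigma,$$
and so $|\beta|\le2\gamma/3$. Thus $\gamma^2=\beta^2+\|w\|^2\le8\gamma^2/9$, a contradiction. ∎

The theorem concerns only the verdict. If the algorithm stops before step $r$, the vector it returns is approximate. The following example shows that the exponent is sharp.

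**Example 3.5.** Let $n\geq2$, and let $B$ be unit lower bidiagonal with the integer $a\ge1$ on its subdiagonal. Put $H=BB^T\succ0$ and $c=e_1$, so that $\|H\|\le(a+1)^2$ and $r=n$. The first entry of $x_k$ is $-\sum_{j<k}a^{2j}$, and its $k$th entry is $\pm a^{k-1}$.

For $k<n$ it follows that $\|Hx_k+c\|=a^k\ge1$, and hence $|\delta_k|\le\|q_k\|$. Also, $|\delta_n|=1/\|x_n\|\le a^{-2(n-1)}$. Every $\varepsilon\ge a^{-2(n-1)}$ therefore gives the wrong verdict.

For $h\ge9$, take $a=\lfloor\sqrt h\rfloor-1$. The algorithm then fails whenever $\varepsilon\ge(\sqrt h-2)^{-2(n-1)}$. For fixed $n$, this threshold is asymptotic to $h^{1-n}$ as $h\to\infty$.

## 4. Connection to the method of conjugate gradients

Tolerances can be avoided by keeping the triples integral, and the free scaling can then remove any common factor of the entries. The next theorem shows that this cannot improve the leading term in Proposition 2.1(a), even for $H\succ0$.

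We use a theorem of Iwaniec [11]: there is a constant $K$ such that, if a positive integer has at most $w\ge2$ distinct prime factors, then every run of at least $K(w\log w)^2$ consecutive integers contains one that is coprime to it.

**Theorem 4.1.** *There is a constant $C$ with the following property. For every $k\ge2$, $n\ge400k$ and $h\ge k^C$, there is an integer system of order $n$ with*
$$H\succ0,\qquad\|H\|\le h,\qquad\|H\|\,\|H^{-1}\|\le2,\qquad\|c\|\le k^C,\qquad r=2k,$$
*such that, for $j=1,\dots,k$, every scaling that makes $y_j$ and $\delta_j$ integral has*
$$|\delta_j|\ge(h/9)^{j^2}.$$
*Equivalently, the least common denominator of the entries of $x_j$ is at least $(h/9)^{j^2}$.*

*Proof.* Let $M=\lfloor h/8\rfloor$. For $C$ large enough, $M$ exceeds any given constant, $M\ge h/9$, and both $M$ and $k^C$ are at least $(2k)^{C_0}$.

Let $J$ be symmetric tridiagonal of order $r=2k$, with diagonal entries $6M$ and subdiagonal entries $M$. Its eigenvalues lie in $[4M,8M]$. The $p_j$ of Lemma 2.2 are Chebyshev polynomials of the second kind on this interval, so $|p_j(\lambda_i)|\le j+1$.

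The polynomial $M^jp_j$ is monic and integral. Prescribing integer moments $m_1,\dots,m_{r-1}$ is therefore the same as prescribing the integers $\nu_j=L(M^jp_j)$, and $m_j-\nu_j$ depends only on earlier moments. We restrict the choice to
$$0\le\nu_j\le M^{j/2},\qquad j=1,\dots,r-1.\tag{4.1}$$
For $M\ge36$, every such choice satisfies (2.4), since $\sum_{j\ge1}(j+1)6^{-j}=11/25$.

Arrange the determinants of $L$ in one sequence,
$$D_{2i-1}=\Gamma_i,\qquad D_{2i}=\Delta_{i+1},\qquad D_{-1}=D_0=1.$$
For $1\le j<r$, the integer $D_j$ depends only on $\nu_1,\dots,\nu_j$. The moment $m_j$ occurs only in the last diagonal entry of its matrix, so
$$D_j=D_{j-2}\,\nu_j+(\text{an integer determined by }\nu_1,\dots,\nu_{j-1}).$$
Under (4.1), the Hankel matrices involved are positive definite and $m_i\le(8M)^i$. Hadamard's inequality gives $1\le D_{j-1}\le(8M)^{j^2}$.

We choose the $\nu_j$ successively so that consecutive $D_j$ are coprime. If $\gcd(D_{j-2},D_{j-1})=1$, then
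$$D_j\equiv D_{j-2}(\nu_j+\rho)\pmod{D_{j-1}}$$
for an integer $\rho$ independent of $\nu_j$. It suffices to make $\nu_j+\rho$ coprime to $D_{j-1}$. The latter has at most $w=j^2\log_2(8M)$ prime factors. Once $M$ exceeds an absolute constant, $K(w\log w)^2\le M^{j/2}$ for all $j\ge1$. Iwaniec's theorem then supplies a suitable $\nu_j$ within (4.1).

In particular, $\gcd(\Gamma_j,\Delta_j)=1$ for $j\le k$. The zeros of $\pi_j$ are at least $4M$, so (2.2) and (2.5) give
$$\Gamma_j\ge(4M)^j\Delta_j\ge M^{j^2}.$$

Apply Theorem 3.1 with $f=\det(zI-J)$ and $\mu=6M$. The spectrum of $H$ lies in $[4M,8M]$. Suppose that $y_j$ and $\delta_j$ are integral. Then so is $q_j=t\pi_j(H)c$, and Theorem 3.1(c) gives $t\pi_j\in\mathbb Z[z]$. Thus $t$ and $t\Gamma_j/\Delta_j$ are integers. By coprimality, $\Delta_j$ divides $t$, so $|\delta_j|\ge\Gamma_j\ge(h/9)^{j^2}$. ∎

Together with Proposition 2.1(a), this shows that the largest entry of the shortest integer triple at step $k$ has $k^2\log_2h+O(k^2)$ bits for these systems. The solution $x_r$ of the same system has a common denominator $|\pi_r(0)|\le h^{2k}$. The quadratic growth is thus confined to the intermediate iterates.

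## 5. Summary and conclusion

For integer systems with $\|H\|,\|c\|\le h$, where $n$ is large and $h$ is at least a fixed power of $n$, the two uses of $\delta_k$ in [9] require different accuracy. Deciding compatibility requires a tolerance of $(n-1)\log_2h+O(1)$ bits. Recognizing pivot breakdown, or equivalently stagnation of the minimum-residual method, by a tolerance on $\delta_k$ requires $\Theta(n^2\log h)$ bits, even for condition number at most two. Integer triples also require $\Theta(n^2\log h)$ bits in the worst case, whatever the scaling.

These are statements about the exact triples. They do not include rounding errors, and they are not lower bounds on the cost of solving (1.1) by other means. We have not determined the best coefficient of $k^2$ in Theorem 3.2, which lies between $1/4$ and $1$. The constructions do not cover fixed $h$ with growing $k$, and we have not tried to minimize the order $400k$ or the absolute constants.

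## A. Appendix

Embeddings of a rescaled integral lattice in $\mathbb Z^n$ were studied by Conway and Sloane [7]. Reduction to a diagonally dominant remainder is a known technique, see Beli et al. [4], where such a remainder is represented by quadratically many squares. We need a linear number of squares and a polynomial scale.

### A.1 A result on sums of squares

**Lemma A.1.** *Let $G$ be a symmetric integer matrix of order $m$, and let $b\ge3m$ be odd. If $|G_{ij}|\le b^3/4$ for $i\ne j$, and $G_{ii}\ge2b^4$ for all $i$, then $G=YY^T$ for some $Y\in\mathbb Z^{m\times7m}$.*

*Proof.* We construct lower triangular integer matrices $Y_0,Y_1,Y_2$, where $Y_a$ has diagonal entries $b^a$ and all other entries of modulus less than $b/2$. For $i>j$, entry $(i,j)$ of $\sum_aY_aY_a^T$ equals $G_{ij}$ if
$$\sum_{a=0}^2b^a(Y_a)_{ij}=G_{ij}-\sum_{a=0}^2\sum_{l<j}(Y_a)_{il}(Y_a)_{jl}.$$
Proceed column by column. The right-hand side is then a known integer of modulus less than $b^3/4+3mb^2/4\le b^3/2$. Its three balanced digits in base $b$ give the required entries.

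The diagonal entries of $\sum_aY_aY_a^T$ are at most $1+b^2+b^4+b^3/4\le2b^4$. The remainder of $G$ is thus diagonal and nonnegative. By the four-square theorem, it is the sum of the squares of four diagonal integer matrices. ∎

### A.2 Properties of self-dual lattices

Banaszczyk [2] proved that, for a lattice in $\mathbb R^d$, the covering radius times the length of a shortest nonzero dual vector is at most $d/2$. Nonzero vectors of a self-dual lattice $\Lambda$ have length at least one. Hence every point of $\mathbb R^d$ is within $d/2$ of $\Lambda$. To *round* a matrix below means to replace each column by a nearest point of $\Lambda$.

**Lemma A.2.** *If $\Lambda\subset\mathbb R^d$, $d\ge2$, is self-dual, then there are $d\times3d$ matrices $U$ and $\tilde U$, with columns in $\Lambda$ and norms at most $d^{O(1)}$, such that $U\tilde U^T=I$.*

*Proof.* Let $E$ be the rounding of $d^2I$, and put $\kappa=2d^2$. Since $\|E-d^2I\|\le d^{3/2}/2$, we have $\|E\|\le\kappa$ and $\|E^{-1}\|\le1$.

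The group $\Lambda/E\mathbb Z^d$ has order $|\det E|\le\kappa^d$. It is a direct sum of $d$ cyclic groups, with orders $n_i$ and generators $\gamma_i$. The elements $\kappa^j\gamma_i$, $0\le j<\lceil\log_\kappa n_i\rceil$, number at most $2d$. Every group element is a combination of them with coefficients in $\{0,\dots,\kappa-1\}$.

Take their representatives in $E[0,1)^d$ as columns of a $d\times2d$ matrix $E'$, adding zero columns if needed. Then $U=(E\ \ E')$ has norm at most $d^{O(1)}$, and its columns generate $\Lambda$.

In particular, $2d\kappa E'=ES+E'S'$ for integer matrices $S,S'$, where the entries of $S'$ lie in $\{0,\dots,\kappa-1\}$. The integer matrix
$$N=\begin{pmatrix}-S\\2d\kappa I-S'\end{pmatrix}$$
satisfies $UN=0$. Its norm is at most $d^{O(1)}$, because $S=E^{-1}E'(2d\kappa I-S')$. It has rank $2d$, because $\|S'\|<2d\kappa$. Its columns therefore span the null space of $U$.

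Let $B$ be a basis matrix of $\Lambda$, and write $B=UT$ with $T$ integral. By self-duality, $U_0=B^{-T}T^T$ has columns in $\Lambda$, and $UU_0^T=I$. The real matrix $U_1=(E^{-T}\ \ 0)$ also satisfies $UU_1^T=I$. Hence $U_0-U_1=XN^T$ for a real matrix $X$. With $X'$ the rounding of $X$, the matrix
$$\tilde U=U_0-X'N^T=U_1+(X-X')N^T$$
has the required properties. ∎

**Lemma A.3.** *If $\Lambda\subset\mathbb R^d$, $d\ge2$, is self-dual, then there are $d\times25d$ matrices $W$ and $V$, with columns in $\Lambda$, and a positive integer $s$, such that $WW^T=sI$, $WV^T=I$ and $s,\|V\|\le d^{O(1)}$.*

*Proof.* Take $U$ and $\tilde U$ from Lemma A.2, and put
$$\beta=\lceil\max\{d,\|U\|,\|\tilde U\|\}\rceil,\qquad b=16\beta^5+1,\qquad t=4b^4,\qquad s=(t+1)\beta^2.$$
Let $X_0$ be the positive semidefinite square root of $sI-(t+1)UU^T$, and let $X$ be its rounding. Then $\|X_0\|\le3b^2\beta$ and $\|X-X_0\|\le\beta^2/2$. Hence
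$$S=X_0^2-XX^T=sI-(t+1)UU^T-XX^T$$
has norm at most $4b^2\beta^3$.

Inner products in $\Lambda$ are integers, so $\tilde U^TS\tilde U$ is integral. Its entries have modulus at most $4b^2\beta^5\le b^3/4$. Lemma A.1, with $m=3d$, gives
$$tI+\tilde U^TS\tilde U=YY^T,\qquad Y\in\mathbb Z^{3d\times21d}.$$
Set $W=(U\ \ X\ \ UY)$ and $V=(\tilde U\ \ 0\ \ 0)$. Then $WV^T=I$, and
$$WW^T=UU^T+XX^T+tUU^T+S=sI.\qquad∎$$
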